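# Long-run Payoffs of ε-greedy Q-learning in Zero-sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Many learning rules earn the minimax value when they play a zero-sum game against themselves. We show that Q-learning with ε-greedy exploration need not, however small ε is, and we determine how far its continuous-time idealization can miss. With payoffs in [0,1] and any number of actions, each learner's average loss is at most twice its minimax loss, up to O(ε). Every pair of value and average payoff strictly inside these bounds occurs, up to O(ε), in a game with at most five actions per player. The discrete stochastic algorithm realizes each such pair with positive probability from every initial table. It also satisfies the factor-two bound against every opponent whose strategy changes slowly on average.

## 1. Introduction

Two-player zero-sum games are the standard test for a multiagent learning rule. They have a unique value, and the players have nothing to collude on. Fictitious play finds the value (Robinson, 1951), as do no-regret algorithms (Freund & Schapire, 1999). It is natural to ask the same of two unmodified ε-greedy Q-learners (Watkins & Dayan, 1992).

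Wunder, Littman and Babes (2010) studied this algorithm in 2-action games through an idealization called IQL-ε, building on Gomes and Kowalczyk (2009). Their catalog, supported by proof sketches, attributes every failure to converge to an outcome that both players prefer to a Nash equilibrium. Later work examined this phenomenon as algorithmic collusion (Banchio & Mantegazza, 2022; Xu & Zhao, 2024). A zero-sum game has no such outcome, so the catalog suggests that Q-learners should find its value.

We show that this prediction fails with three actions, and we find what replaces it. Let payoffs lie in [0,1], let $v$ be the value, and let $w$ be the row player's long-run average payoff under IQL-ε. Up to $O(\epsilon)$,

$$1-w\le 2(1-v)\qquad\text{and}\qquad w\le 2v,$$

and no further relation between $v$ and $w$ holds in general (Theorems 1 and 4). For example, there is a game of value 0.5 in which two identical Q-learners can divide the payoff 0.01 to 0.99 forever. The loser plays strictly dominated actions in nearly every round.

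The convergence theorems we know for zero-sum games modify the algorithm. Minimax-Q observes the opponent and solves a linear program (Littman, 1994). Others use smooth action choice together with equalized update rates (Leslie & Collins, 2005; Leonardos et al., 2021; Sayin et al., 2021) or a separately updated policy (Chen et al., 2023). For greedy choice without exploration, Sarin and Vahid (1999) obtain pure maxmin behavior in decision problems. To our knowledge, both the factor-two guarantee and the matching examples are new. The examples use the sliding updates described by Wunder et al.: a good action gains value through exploration, then loses the gain in a slide before it can take over.

Section 2 defines the dynamics. Section 3 proves the guarantee. Section 4 analyzes a class of stable cycles, and Section 5 uses them to show that the guarantee is sharp.

## 2. Q-learning as a Dynamical System

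### 2.1. The Discrete Algorithm

The row player (RP) picks a row $a$ of an $m\times n$ matrix $A$, and the column player (CP) picks a column $b$. They receive $A(a,b)$ and $-A(a,b)$. We extend $A$ bilinearly to mixed strategies and write $v=\max_p\min_b A(p,b)$.

After receiving reward $r$ in round $t$, a player updates only the action it took:

$$Q(a)\leftarrow Q(a)+\alpha_t\big(r+\gamma\max_{a'}Q(a')-Q(a)\big).$$

Here $0\le\gamma<1$ and $\alpha_t=(t+1)^{-\beta}$ with $1/2<\beta<1$. RP's policy is $p_a=(1-\epsilon)\bar p_a+\epsilon/m$, where $0<\epsilon<1$ and $\bar p$ is a distribution on its greedy actions. CP's policy $q$ is defined likewise, and the two actions are drawn independently.

Put $\kappa=1-\gamma$ and

$$X=\kappa Q^{\rm RP},\qquad Y=-\kappa Q^{\rm CP},\qquad U=\max_aX_a,\qquad Z=\min_bY_b.$$

We call $(X,Y)$ the *table*. Playing $(a,b)$ produces the update

$$X_a\leftarrow X_a+\alpha_t\big(\kappa A(a,b)+\gamma U-X_a\big),\qquad Y_b\leftarrow Y_b+\alpha_t\big(\kappa A(a,b)+\gamma Z-Y_b\big).\tag{1}$$

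A player's *lead* is the gap between its best and second-best entries.

Fix a compact interval $I$ containing all payoffs. Tables always have entries in $I$, a property preserved by (1). Applying one increasing affine map to the payoffs and the table leaves play unchanged.

### 2.2. IQL-ε and Sliding Updates

A *solution of IQL-ε* is a Lipschitz path such that, for measurable ε-greedy policies $p(t),q(t)$ and almost every $t$,

$$\dot X_a=p_a\big(\kappa A(a,q)+\gamma U-X_a\big),\qquad \dot Y_b=q_b\big(\kappa A(p,b)+\gamma Z-Y_b\big).\tag{2}$$

Two Lipschitz functions have equal derivatives almost everywhere on the set where they agree. Hence, for almost every $t$,

$$\dot U=\dot X_a=\kappa p_a\big(A(a,q)-U\big)\quad\text{for every greedy }a.\tag{3}$$

A *Filippov solution* allows the derivative to be any convex combination of the vector fields (2) of the currently greedy pure pairs. This set-valued field is bounded, convex-valued and upper semicontinuous, and it points into the set of tables. Filippov solutions therefore exist for all time from every table (Filippov, 1988).

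Since (2) is bilinear in $(p,q)$, the two notions differ only when both players have ties. There our definition makes the players mix independently, whereas Wunder et al. fall back on discrete updates. We treat the discrete algorithm separately in each theorem. Our examples have no simultaneous ties, so they do not depend on the convention.

### 2.3. Tracking

Interpolate the discrete tables linearly, letting round $t$ last time $\alpha_t$. The following is a standard form of stochastic approximation (Benaïm et al., 2005). Distances between tables are in the maximum norm.

**Lemma 1** *Fix $\epsilon,T,\rho>0$. There are $c,C>0$ with the following property whenever $\alpha_t$ is small enough. Given any history before round $t$, with probability at least $1-Ce^{-c/\alpha_t}$ the path starting at round $t$ stays within $\rho$ of some Filippov solution for time $T$.*

**Proof** Each increment is the step size times the sum of the field (2) and a bounded martingale difference. The squared step sizes in the window sum to at most $(T+1)\alpha_t$. For any fixed $\zeta>0$, Azuma's maximal inequality bounds all partial sums of the noise by $\zeta$, with probability of the stated form.

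Now take any sequence of paths whose step sizes and noise bounds tend to zero. Along a subsequence, the paths converge uniformly and the weights on greedy pairs converge weakly. The limiting weights are supported on pairs that are greedy for the limiting path, so that path is a Filippov solution. Thus sufficiently small $\zeta$ and $\alpha_t$ force the distance to be at most $\rho$. □

## 3. A Guarantee for All Games

In this section $I=[0,1]$, and a reward $r$ is a *loss* of $1-r$. We assume nothing about CP's payoffs or learning rule, so CP may also represent several opponents in a general-sum game.

### 3.1. A Potential Function

Let $p^*$ be a maxmin strategy, and fix $\lambda>0$ with $\lambda\ge1-v$. Write

$$L=1-X,\quad M=\min_aL_a,\quad \ell_a=1-A(a,q),\quad e_a=\kappa\ell_a+\gamma M-L_a,\quad \eta=\epsilon/m.$$

Then $\ell\ge0$ and $p^*\!\cdot\ell\le\lambda$, and (2) reads $\dot L_a=p_ae_a$. For $\sigma\ge0$ define

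$$W_\sigma(L)=\max\Big\{z\cdot L+\lambda\ln(1-|z|)-\tfrac\sigma2\|z\|_2^2\ :\ 0\le z\le p^*,\ |z|<1\Big\},$$

where $|z|=\sum_az_a$. The maximum is attained, and $W_\sigma$ is Lipschitz with values in $[0,1]$.

For fixed $|z|$, maximizing $z\cdot L$ gives an upper-tail sum, as in conditional value-at-risk (Rockafellar & Uryasev, 2000). The logarithm sets the size of the tail so that sliding cannot increase $W_0$.

**Lemma 2** *Let $z$ attain the maximum.*

*(i) $z\cdot e\le\kappa(2\lambda-M)+\sigma$.*

*(ii) If $z_a>0$ for a greedy action $a$, then some action $a'$ has $L_{a'}\le M+\sigma$ and $e_{a'}\le0$.*

**Proof** Let $h=\lambda/(1-|z|)$. The derivative of the objective in $z_a$ is $L_a-h-\sigma z_a$. Thus $z_a>0$ implies $L_a\ge h$, and $z_a<p^*_a$ implies $L_a\le h+\sigma$.

The set $\{a:z_a<p_a^*\}$ has $p^*$-mass at least $1-|z|=\lambda/h$. Since $p^*\!\cdot\ell\le\lambda$, it contains an action $a'$ with $\ell_{a'}\le h$. In particular, $M\le L_{a'}\le h+\sigma$.

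In case (ii) we have $h\le L_a=M$. Hence $L_{a'}\le M+\sigma$ and $e_{a'}=\kappa(\ell_{a'}-M)-(L_{a'}-M)\le0$.

For (i), use $|z|h=h-\lambda$:

$$z\cdot e\le\kappa\lambda+|z|\big(\gamma(h+\sigma)-h\big)\le\kappa(2\lambda-h)+\gamma\sigma\le\kappa(2\lambda-M)+\sigma.\qquad\square$$

### 3.2. At Most Twice the Minimax Loss

In discrete time, let $q_t$ be the law of CP's action given the past, and let $\langle\cdot\rangle$ denote an average over rounds $t<T$. Call CP *slow* on a run if $\langle\|q_{t+1}-q_t\|\rangle\to0$ as $T\to\infty$. Gradient ascent with vanishing steps is slow. So is a Q-learner whose greedy choice changes in a vanishing fraction of rounds.

**Theorem 1** *(a) If RP follows (2) against any measurable $q(t)$, then*

$$\frac1T\int_0^T\big(1-A(p,q)\big)\,dt\le2(1-v)+\frac\epsilon\kappa+\frac{2m}{\epsilon\kappa T}.$$

*(b) If RP runs the discrete algorithm against any opponent, then almost surely on the event that CP is slow,*

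$$\limsup_{T\to\infty}\,\langle1-A(a_t,b_t)\rangle\le2(1-v)+\frac\epsilon\kappa .$$

**Proof** (a) Take $\sigma=0$, and let $z$ be a maximizer at time $t$. The function $s\mapsto W_0(L(s))-z\cdot L(s)$ has a minimum at $t$. So, for almost every $t$,

$$\frac d{dt}W_0=z\cdot\dot L=\eta\,z\cdot e+(1-\epsilon)\sum_a\bar p_az_ae_a.\tag{4}$$

If some greedy action has $z_a>0$, Lemma 2(ii) gives a greedy $a'$ with $e_{a'}\le0$. By (3), every greedy action then has $e_a\le0$. The last sum in (4) is therefore never positive, and $\frac d{dt}W_0\le\eta\kappa(2\lambda-M)$. The average of $M$ is at most $2\lambda+1/(\eta\kappa T)$.

Since $p\cdot L\le M+\epsilon$, we also have

$$\sum_ap_ae_a\ge\kappa(p\cdot\ell-M)-\epsilon.\tag{5}$$

The left side is the derivative of $\sum_aL_a\in[0,m]$. Integrate (5) and let $\lambda\downarrow1-v$.

(b) Write $L(t+1)-L(t)=\alpha_t\xi_t$. The vector $\xi_t$ has at most one nonzero entry, of modulus at most 1, and $\mathbb E_t\xi_{t,a}=p_ae_a$. By the martingale law of large numbers, replacing bounded terms by their conditional expectations changes an average by $o(1)$ almost surely. We use this on the event that CP is slow.

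Fix $C\ge1$ and $\delta>0$. Call a round *bad* if some pair $a,a'$ satisfies

$$e_a\ge\delta,\qquad e_{a'}\le0,\qquad |L_a-L_{a'}|\le C\alpha_t.$$

We first show that bad rounds have density zero. Fix the pair, and put

$$c=\eta\delta/2,\qquad \chi_t=\big(\eta e_a-(e_{a'})_+-c\big)_+,\qquad u_t=(L_a-L_{a'})/\alpha_t.$$

Whenever $\chi_t>0$, we have $\mathbb E_t(\xi_{t,a}-\xi_{t,a'})\ge c$. Slowness and $\alpha_t\to0$ give $\langle|\chi_{t+1}-\chi_t|\rangle\to0$.

Let $\psi(u)=\tanh(\vartheta u)$, where $\vartheta>0$ and $\vartheta e^{2\vartheta}\le c/2$. Since $|\psi''|\le2\vartheta\psi'$,

$$\psi(u+s)-\psi(u)\ge\psi'(u)(s-c/2)\qquad\text{for }|s|\le1.$$

Now $u_{t+1}=(u_t+\xi_{t,a}-\xi_{t,a'})\,\alpha_t/\alpha_{t+1}$. The last factor tends to 1 and $u\psi'(u)$ is bounded, so this factor changes $\psi$ by $o(1)$ uniformly. Hence

$$\chi_t\,\mathbb E_t[\psi(u_{t+1})-\psi(u_t)]\ge\tfrac c2\chi_t\psi'(u_t)-o(1).$$

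Summation by parts gives $\langle\chi_t(\psi(u_{t+1})-\psi(u_t))\rangle\to0$, so $\langle\chi_t\psi'(u_t)\rangle\to0$. In a round that is bad for this pair, $\chi_t\psi'(u_t)\ge c\,\psi'(C)>0$. Thus bad rounds have density zero.

Next let $\sigma_t=C\alpha_t$ and $F_t=W_{\sigma_t}(L(t))$, with maximizer $z_t$. The function $W_\sigma$ is the conjugate of a $\sigma$-strongly convex function. Its gradient is therefore the maximizer and is $1/\sigma$-Lipschitz. Since $\sigma_t-\sigma_{t+1}=o(\alpha_t)$,

$$\frac{F_{t+1}-F_t}{\alpha_t}\le z_t\cdot\xi_t+\frac1{2C}+o(1).$$

By summation by parts, the left side sums to $O(1/\alpha_T)=o(T)$. The conditional mean of $z_t\cdot\xi_t$ is the right side of (4). By Lemma 2, in a round that is not bad this mean is at most $\eta\kappa(2\lambda-M)+\sigma_t+\delta$. Therefore

$$\limsup\,\langle M\rangle\le2\lambda+\frac{\delta+1/(2C)}{\eta\kappa}.$$

Let $\delta\to0$, $C\to\infty$ and $\lambda\downarrow1-v$ along sequences. The same summation by parts, applied to $\sum_aL_a$, shows that the left side of (5) has average tending to zero. This proves (b). □

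Applying the theorem to both players puts every limit point of RP's average reward under IQL-ε in the interval

$$[\,2v-1-\epsilon/\kappa,\ \ 2v+\epsilon/\kappa\,].\tag{6}$$

Part (b) needs some condition on the opponent. Suppose RP breaks ties deterministically and loses exactly when $b=a$ in an $m\times m$ game. Its minimax loss is $1/m$, yet an opponent that copies its greedy action inflicts a loss of at least $1-\epsilon$.

## 4. Analysis of Draw Cycles

We now consider games with three columns, indexed by $k\in\mathbb Z_3$. Three of the rows carry the same indices and form a weighted Rock-Paper-Scissors game:

$$A(k,k)=0,\qquad A(k,k+1)=-l_k<0,\qquad A(k,k-1)=g_k>0.$$

There may be further rows. We call the outcomes $(k,k)$ *draws*, and we put $\theta=3/m$ and $R=\max_{u\in I}|u|$.

### 4.1. The Reduced Map

Stage $k$ begins just after CP leaves the draw $(k-1,k-1)$ for column $k$. At that moment $X_{k-1}$, $Y_{k-1}$ and $Y_k$ are near zero. The rest of the table is described by a *state* $(y,x)$, with $Y_{k+1}=\kappa y$ and $X_a=\kappa x_a$ for $a\ne k-1$. We set $x_{k-1}=0$.

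The state is *admissible* if $y>0$, if $x_a<0$ for all $a\neq k-1$, and if each row $a\ne k$ is at least one of the following:

- *hidden*, meaning $x_a<x_k$;
- *losing*, meaning $A(a,k)<x_k$.

Define $\Phi_k(y,x)=(y',x')$ by $x'_k=0$ and

$$y'=\frac{g_ky}{l_k+y},\qquad x'_a=\mu\min(x_a,x_k)+(1-\mu)A(a,k)\quad(a\ne k),\qquad \mu=\Big(\frac{l_k}{l_k+y}\Big)^{\theta}.\tag{7}$$

A *draw cycle* is a triple of admissible states, one for each stage, such that $\Phi_k$ maps the $k$th to the $(k+1)$st.

Every draw cycle is attracting. Near it, $\Phi_k$ contracts $\ln y$, contracts $x$ in the maximum norm for fixed $y$, and is Lipschitz in $y$. So $\Phi_k$ is a contraction in the metric $\max(\Lambda|\Delta\ln y|,\|\Delta x\|_\infty)$ for large $\Lambda$.

Choose open balls $B_k$ of one small radius around the three states. Then $\Phi_k(\overline{B_k})\subset B_{k+1}$, and the inequalities that make the center admissible hold on $\overline{B_k}$ with a uniform margin. Let $O_k$ be the open set of tables whose state lies in $B_k$ and which satisfy

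$$|X_{k-1}|,\ |Y_{k-1}|,\ |Y_k|<5R\epsilon,\qquad Y_{k-1}-Y_k>\epsilon^2.$$

### 4.2. The Phases of a Stage

Below, $c$, $C$ and the constants in $O(\cdot)$ are positive and may change between occurrences. They depend on the game, $I$, $\gamma$ and the balls, but not on $\epsilon$ or the solution.

*Table 1. The phases of stage $k$.*

| Phase | RP's greedy actions | CP's greedy action | Duration |
|---|---|---|---|
| I, descent | losing rows | $k$ | order $1$ |
| II, draw | $k$ | $k$ | order $1/\epsilon$ |
| III, switch | $k$ | $k+1$ | $\epsilon$ |

**Lemma 3** *Suppose $A$ has a draw cycle and $\epsilon$ is small. There are compact sets $K_k\subset O_k$ such that every Filippov solution starting in $O_k$ reaches $K_{k+1}$ at a time $t_2+\epsilon$, where $c/\epsilon\le t_2\le C/\epsilon$. Until then:*

*(i) CP's greedy action is $k$ before $t_2$ and $k+1$ after it, with lead at least $\epsilon^2\min(1,|t-t_2|)$;*

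*(ii) for $t\ge C$, RP's greedy action is $k$, with lead at least $c$.*

**Proof** Let $(y,x)$ be the initial state. Every entry moves at speed at most $2R$, and non-greedy entries move at speed $O(\epsilon)$.

*Phase I.* Let $t_1$ be the first time at which $X_k=U$. Consider times before $\min(t_1,\epsilon^{-1/2})$, for as long as column $k$ is uniquely greedy.

Row $k$ and the hidden rows remain non-greedy and move by $O(\sqrt\epsilon)$, so every greedy row $a$ is losing. Since $x_k\le\kappa x_k<0$, such a row has $A(a,q)\le U-c$. Some greedy row has $p_a\ge1/m$, so (3) gives $\dot U\le-c$.

Also $A(p,k)\le-c$, which gives $Y_k(t)\le Y_k(0)-c\min(t,1)$. The other columns move by $O(\sqrt\epsilon\min(t,1))$, so CP's lead stays above $\epsilon^2$. As $U$ must fall by about $\kappa|x_k|$, we obtain $c\le t_1\le C$.

At time $t_1$,

$$X_a=\kappa\min(x_a,x_k)+O(\epsilon),\quad Y_k\le-c,\quad Y_{k-1}=O(\epsilon),\quad Y_{k+1}=\kappa y+O(\epsilon).\tag{8}$$

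For the upper bound on $X_a$, note that $X_a(t_1)\le X_k(t_1)$ and that $X_a$ rises at speed at most $O(\epsilon)$. For the lower bound, either $a$ was never greedy and has moved by $O(\epsilon)$, or it was at least $X_k$ when last greedy and has moved by $O(\epsilon)$ since.

*Phase II.* We first check that row $k$ takes over. For a short fixed time after $t_1$, column $k$ is uniquely greedy, $U\le-c$, and hidden rows stay below $X_k$. During this time, any greedy row other than $k$ is strictly falling, while

$$\dot X_k\ge\kappa p_k\big(A(k,q)-U\big)\ge c\,p_k.$$

Let $D=X_k-\max_{a\ne k}X_a$. Almost everywhere, $\dot D>0$ on $\{D\le0\}$ and $\dot D\ge c-O(\epsilon)$ on $\{D>0\}$. Since $D(t_1)=0$, row $k$ becomes uniquely greedy at once.

Put $s=t-t_1$, define $s^*$ by $e^{-\epsilon s^*/3}=l_k/(l_k+y)$, and consider $s\le s^*+\epsilon^{-1/2}$. While $(k,k)$ is the unique greedy pair, the policies are constant. The entries $X_k$ and $Y_k$ relax exponentially, at rates in $[\kappa/2,1]$, to $A(k,q)$ and $A(p,k)$. Both limits have modulus at most $R\epsilon$, so $\int(|U|+|Z|)\,ds=O(1)$. Solving (2) from (8) gives

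$$\begin{aligned}
X_a&=\kappa\big[e^{-\epsilon s/m}\min(x_a,x_k)+(1-e^{-\epsilon s/m})A(a,k)\big]+O(\epsilon)\qquad(a\ne k),\\
Y_{k-1}&=\kappa g_k(1-e^{-\epsilon s/3})+O(\epsilon),\\
Y_{k+1}&=\kappa\big[(l_k+y)e^{-\epsilon s/3}-l_k\big]+O(\epsilon).
\end{aligned}\tag{9}$$

No other row becomes greedy. The main term of $X_a$ is monotone and is negative at both $s=0$ and $s=s^*$, by admissibility of $(y,x)$ and $\Phi_k(y,x)$. So $X_a\le-c_1$ for a constant $c_1>0$. Meanwhile $X_k$ rises at speed at least $c$ until it passes $-c_1/2$, and it then stays above that level. Thus $D\ge c\min(s,1)$.

Column $k-1$ does not become greedy either, because

$$Y_{k-1}-Y_k\ge c\,\epsilon s+c\,e^{-s}-C\epsilon\ge\epsilon .$$

The last inequality follows from the first term when $s$ exceeds a large constant, and from the second term otherwise.

Finally, $Y_{k+1}-Y_k\ge c$ for $s\le s^*/2$. After that, $Y_k$ is exponentially close to $A(p,k)$, and the gap decreases at speed at least $c\epsilon$. By (9), it closes at a time $t_2=t_1+s^*+O(1)$.

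*Phase III.* On $[t_2,t_2+\epsilon]$, row $k$ remains uniquely greedy, column $k-1$ remains far from greedy, and $\dot Y_{k+1}\le-c\,q_{k+1}$. Also

$$\dot Y_k=\kappa q_k\big(A(p,k)-Y_k\big)+\gamma q_k(Z-Y_k).$$

The last term is $O(\epsilon^2)$, since $Z-Y_k=O(\epsilon)$ and either $Z=Y_k$ or $q_k=\epsilon/3$. Gronwall's inequality gives $\dot Y_k=O(\epsilon^2)$. Hence $Y_k-Y_{k+1}$ is strictly increasing. Column $k+1$ is therefore uniquely greedy, and the gap grows at speed at least $c$.

At time $t_2+\epsilon$ we have $|X_k|,|Y_k|,|Y_{k+1}|\le4R\epsilon$ and $Y_k-Y_{k+1}\ge2\epsilon^2$. By (9), the state is within $C\epsilon$ of $\Phi_k(\overline{B_k})$. For small $\epsilon$, these closed conditions define a compact set $K_{k+1}\subset O_{k+1}$. □

### 4.3. Persistence

Say that play is *locked* if the upper long-run frequency of outcomes other than draws is at most $C\epsilon$. Locked play has average reward $O(\epsilon)$.

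**Theorem 2** *Suppose $A$ has a draw cycle, $\epsilon$ is small, and $\omega\in O_k$.*

*(a) Every Filippov solution from $\omega$ is a solution of IQL-ε and is locked.*

*(b) There is $\rho>0$ with the following property. If the discrete table is within $\rho$ of $\omega$ at a sufficiently late round $t_0$, then with conditional probability at least $1/2$, play is locked and CP is slow.*

**Proof** (a) Iterate Lemma 3. CP has ties only at isolated times. In each stage, the greedy pair is a draw for all but an $O(\epsilon)$ fraction of the time.

(b) Add $\omega$ to $K_k$. Choose $\rho<\epsilon^2/2$ so that the closed $3\rho$-neighborhood of each $K_j$ lies in $O_j$. Apply Lemma 1 with $T$ longer than any stage. Since $\sum_te^{-c/\alpha_t}<\infty$, for large $t_0$ its conclusion holds at all rounds $t\ge t_0$ with conditional probability at least $1/2$.

On this event, a table within $2\rho$ of $K_j$ tracks a solution that starts in $O_j$. It therefore comes within $2\rho$ of $K_{j+1}$, and by induction this continues forever. By the bounds on the leads, the discrete greedy pair is $(j,j)$ during the part $[C,t_2-1]$ of stage $j$.

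A stage starting at round $t$ has $O(t^\beta/\epsilon)=o(t)$ rounds, over which the step size varies by a factor $1+o(1)$. So the greedy pair is a draw in all but an $O(\epsilon)$ fraction of rounds. By the martingale law of large numbers, play is locked.

By the Borel–Cantelli lemma, the tracking error tends to zero almost surely. By Lemma 3(i), changes in CP's greedy action are then confined to a vanishing fraction of each stage. Hence CP is slow. □

With a small constant step size $\alpha$, the same union bound keeps a process started near $\omega$ on the cycle for $e^{\Omega(1/\alpha)}$ rounds, with probability tending to one as $\alpha\to0$.

## 5. Games Played Far from Their Value

Table 2 defines two games. The game $G_3$ consists of the first three rows, and $G_5$ consists of all five. The parameters are an integer $N\ge2$ and small numbers $\delta,d>0$. At $\delta=d=0$, the game $G_3$ is Rock-Paper-Scissors with the stakes of one row multiplied by $N$.

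*Table 2. RP's payoffs.*

| | 0 | 1 | 2 |
|---|---|---|---|
| 0 | $0$ | $-1$ | $\frac{1+\delta}{1-d}$ |
| 1 | $\frac N{1-Nd}$ | $0$ | $-N(1+\delta)$ |
| 2 | $-1$ | $\frac1{1-Nd}$ | $0$ |
| $H$ | $N(N-1)$ | $-N$ | $-N$ |
| $H'$ | $-N$ | $N(N-1)$ | $N(N-1)$ |

Let $(\tau_0,\tau_1,\tau_2)=(N,1,N)$. Mixing the first three rows in proportion to $\tau$ earns a positive payoff against every column, so $G_3$ has positive value. Mixing $H$ and $H'$ equally shows that $G_5$ has value at least $N(N-2)/2$.

**Lemma 4** *Fix $N$. If $\delta$ is small enough, and then $d$ is small enough, both games have a draw cycle.*

**Proof** Put $y_k=l_kd\tau_k/(1-d\tau_k)$. Then $l_k/(l_k+y_k)=1-d\tau_k$, and Table 2 gives $g_kd\tau_k=y_{k+1}$. So (7) maps $y_k$ to $y_{k+1}$, with $\mu_k=(1-d\tau_k)^\theta=1-\theta d\tau_k+O(d^2)$.

At stage $k$ set $x_k=f_k$ and $x_{k+1}=r_k$, where

$$r_{k+1}=\mu_kf_k-(1-\mu_k)l_{k-1},\qquad f_{k+1}=\mu_kr_k+(1-\mu_k)g_{k+1}.\tag{10}$$

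These equations agree with (7) provided that $r_k<f_k<0$. They link the unknowns in the single loop

$$f_0\to r_1\to f_2\to r_0\to f_1\to r_2\to f_0,$$

with multipliers below 1, so they have a unique solution. Each unknown is a convex combination of payoffs, and consecutive unknowns differ by $O(d)$. Adding the six equations and dividing by $\theta d$ shows that, as $d\to0$, all six tend to

$$\phi=\lim_{d\to0}\frac{\sum_k\tau_k(g_{k+1}-l_{k-1})}{2\sum_k\tau_k}=-\frac{N(N-1)\delta}{2(2N+1)}.$$

For small $\delta$, this number lies in $(-1,0)$.

Define the *height* of a quantity $u$ as the limit of $(u-f_0)/(\theta d)$ as $d\to0$ and then $\delta\to0$. By (10), the height changes around the loop by $-N,\ 1,\ -N^2,\ N^2,\ -1,\ N$. The heights are therefore

$$(f_0,f_1,f_2):\ (0,\ 1-N,\ 1-N),\qquad (r_0,r_1,r_2):\ (1-N-N^2,\ -N,\ -N).$$

Thus $-1<r_k<f_k<0$ for small parameters. At stage $k$, row $k+1$ is hidden, and row $k-1$ is losing because $l_{k-1}\ge1$. This settles $G_3$.

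In $G_5$, equation (7) acts on each extra row through three nondecreasing contractions. Each extra row therefore has a unique periodic orbit. Its values exceed $-N$ and are at most $\phi+O(d)<0$. The row is losing at the stages where its payoff is $-N$. We check that it is hidden at the other stages.

- At stage 0, $x_H\le\mu_2f_2-(1-\mu_2)N<f_2<f_0$.
- At stage 1, $x_{H'}\le u:=\mu_0f_0-(1-\mu_0)N$. The height of $u$ is $-N^2$, which is below that of $f_1$.
- At stage 2, $x_{H'}\le\mu_1u+(1-\mu_1)N(N-1)$. This bound has height $-N^2+N(N-1)=-N$, which is below that of $f_2$.

All three states are therefore admissible. □

**Theorem 3** *Fix either game as in Lemma 4. For every $\gamma\in[0,1)$ and all sufficiently small $\epsilon$:*

*(a) every solution of IQL-ε starting in a certain nonempty open set of tables is locked;*

*(b) from every initial table, with positive probability the discrete algorithm is locked and CP is slow.*

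**Proof** Part (a) is Theorem 2(a). For (b), we steer the table to a point of $O_1$. Let $(y_1,x)$ be the cycle's state at stage 1. We construct a distribution $\pi$ on action pairs by assigning weights in three steps.

First, give row 1 weight on columns 0 and 2, and give row 2 weight on columns 0 and 1, so that their mean payoffs are $x_1$ and $x_2$. This is possible because both numbers lie in $(-1,0)$. Give each extra row $a$ a very small total weight, with mean payoff $x_a\in(-N,0)$. Column 1 now has positive mean, and column 2 has negative mean.

Second, add weight at $(0,1)$ until column 1 has mean $-R\epsilon$. Add weight at $(0,2)$ until column 2 has mean $y_1\in(0,g_0)$.

Third, put a very large weight at $(0,0)$ and normalize. This makes the means of row 0 and column 0 as close to zero as we wish.

Write $\bar r_a$ and $\bar c_b$ for the resulting row and column means. Suppose the pairs in (1) were drawn independently from $\pi$. Each player would then run Q-learning in a one-state Markov decision process with bounded rewards. For every action, the step sizes used would almost surely have infinite sum and finite sum of squares. Under these conditions Q-learning converges almost surely to the optimal values (Tsitsiklis, 1994). The table would thus converge to the point $\omega$ given by

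$$X_a=\kappa\bar r_a+\gamma\max\bar r,\qquad Y_b=\kappa\bar c_b+\gamma\min\bar c.$$

As the weight at $(0,0)$ grows, $\omega$ tends to

$$X=\kappa x,\qquad Y=(-\gamma R\epsilon,\ -R\epsilon,\ \kappa y_1-\gamma R\epsilon).$$

This table lies in $O_1$ for small $\epsilon$, so we may take $\omega\in O_1$.

Consequently, for every $\rho>0$ and all large $t_0$, some sequence of $t_0$ action pairs brings the table within $\rho$ of $\omega$. Every finite sequence has positive probability under ε-greedy play. Theorem 2(b) completes the proof. □

Thus ε-greedy Q-learning can miss the value of a $3\times3$ game by a margin that does not vanish with $\epsilon$. In $G_5$ with $N\ge5$, the equal mixture of $H$ and $H'$ strictly dominates all three rows that RP uses in the draws. Rescaling $G_5$ fills the region allowed by (6).

**Theorem 4** *Let $\max(0,2v-1)<w<\min(1,2v)$. There is a zero-sum game with payoffs in $[0,1]$, value $v$, and at most five actions per player, with the following property. For every $\gamma\in[0,1)$ there are $C,\epsilon_0>0$ such that, for all $\epsilon<\epsilon_0$, every limit point of RP's average reward is within $C\epsilon$ of $w$:*

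*(a) for all solutions of IQL-ε from a nonempty open set of tables;*

*(b) for the discrete algorithm, with positive probability from every initial table.*

*The factor 2 cannot be reduced in either part of Theorem 1.*

**Proof** If $w=v$, take a constant game. Suppose $w<v$. Take $G_5$ with $N\ge3$, and let $v_N\ge N(N-2)/2$ be its value. Its entries lie in $[-2N,\,N(N-1)]$. The game

$$A=w+\frac{v-w}{v_N}\,G_5$$

has value $v$, and its draws pay $w$. Its entries lie between

$$w-\frac{4(v-w)}{N-2}\qquad\text{and}\qquad w+\frac{2(N-1)}{N-2}(v-w).$$

As $N\to\infty$, these bounds tend to $w>0$ and $2v-w<1$. Fix $N$ large enough that the entries lie in $[0,1]$. Affine changes do not affect play, so Theorem 3 gives (a) and (b). For $w>v$, exchange the players using $A\mapsto1-A^{\mathsf T}$.

For the last claim, fix $v\in(1/2,1)$ and let $w\downarrow2v-1$. The ratio $(1-w)/(1-v)$ tends to 2, and CP is slow in these examples by Theorem 3(b). □

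## 6. Conclusion

Persistent non-equilibrium play by ε-greedy Q-learners does not require any common interest. In zero-sum games it can leave one player far below a payoff that it could guarantee alone. For IQL-ε with small exploration, the possible damage is exactly a doubling of the minimax loss.

Two questions remain open. For the discrete algorithm, we proved the guarantee only on runs where the opponent is slow. We do not know whether a second Q-learner, switching in a positive fraction of rounds, can break it. Also, our examples occur with positive probability from every initialization, but the proof gives no useful lower bound on that probability. How often such cycles arise in typical games is unknown.

## References

Banchio, M. and Mantegazza, G. Artificial intelligence and spontaneous collusion. arXiv:2202.05946, 2022.

Benaïm, M., Hofbauer, J., and Sorin, S. Stochastic approximations and differential inclusions. *SIAM Journal on Control and Optimization*, 44(1):328–348, 2005.

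Chen, Z., Zhang, K., Mazumdar, E., Ozdaglar, A., and Wierman, A. A finite-sample analysis of payoff-based independent learning in zero-sum stochastic games. arXiv:2303.03100, 2023.

Filippov, A. F. *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

Freund, Y. and Schapire, R. E. Adaptive game playing using multiplicative weights. *Games and Economic Behavior*, 29:79–103, 1999.

Gomes, E. R. and Kowalczyk, R. Dynamic analysis of multiagent Q-learning with ε-greedy exploration. In *Proceedings of ICML*, 2009.

Leonardos, S., Piliouras, G., and Spendlove, K. Exploration-exploitation in multi-agent competition: Convergence with bounded rationality. arXiv:2106.12928, 2021.

Leslie, D. S. and Collins, E. J. Individual Q-learning in normal form games. *SIAM Journal on Control and Optimization*, 44(2):495–514, 2005.

Littman, M. L. Markov games as a framework for multi-agent reinforcement learning. In *Proceedings of ICML*, pp. 157–163, 1994.

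Robinson, J. An iterative method of solving a game. *Annals of Mathematics*, 54(2):296–301, 1951.

Rockafellar, R. T. and Uryasev, S. Optimization of conditional value-at-risk. *Journal of Risk*, 2(3):21–41, 2000.

Sarin, R. and Vahid, F. Payoff assessments without probabilities: A simple dynamic model of choice. *Games and Economic Behavior*, 28(2):294–309, 1999.

Sayin, M. O., Zhang, K., Leslie, D. S., Başar, T., and Ozdaglar, A. Decentralized Q-learning in zero-sum Markov games. arXiv:2106.02748, 2021.

Tsitsiklis, J. N. Asynchronous stochastic approximation and Q-learning. *Machine Learning*, 16(3):185–202, 1994.

Watkins, C. J. C. H. and Dayan, P. Q-learning. *Machine Learning*, 8(3):279–292, 1992.

Wunder, M., Littman, M., and Babes, M. Classes of multiagent Q-learning dynamics with ε-greedy exploration. In *Proceedings of ICML*, 2010.

Xu, Z. and Zhao, W. Memoryless algorithmic collusion: Sure to fail, slow to fall. arXiv:2409.01147, 2024.
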